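# Analytic Extended Dynamic Mode Decomposition with Quasianalytic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analytic EDMD estimates the Koopman spectrum of an equilibrium from data that may lie far from it. Its convergence theory requires the dynamics to belong to a prescribed space of holomorphic functions. With the Szegő, exponential, or Gaussian kernel, the unregularized method can diverge even for a real-analytic contraction of an interval. We show that one fixed kernel makes it converge for every real-analytic map on a box, at every interior equilibrium, from exact data filling an arbitrarily small open set. Among Chebyshev product kernels with weights $e^{-2\omega_j}$, where $\omega_j$ is nondecreasing and grows faster than $\log j$, this holds if and only if $\omega_j=o(j)$ and $\sum\omega_j/j^2=\infty$. For an explicit kernel and $M$ random exact snapshots in dimension $n$, the error is eventually at most $\exp(-M^{1/n}/(\log M)^C)$. We then extend the method to partial measurements. For a generic analytic diffeomorphism of a compact connected manifold and a generic analytic scalar sensor, windows of $2n+2$ exact readings started in an arbitrarily small open set reveal all equilibria and their Koopman eigenvalues up to any fixed order, at the same rate and without spurious eigenvalues.

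**Key words.** Koopman operator, dynamic mode decomposition, kernel methods, quasianalytic classes, delay coordinates

**MSC codes.** 37M10, 26E10, 41A25, 46E22, 47B33

## 1. Introduction

Let $\varphi$ be a real-analytic map with an equilibrium $x^*$, and let $\mu_1,\dots,\mu_n$ be the eigenvalues of its Jacobian matrix there. The Koopman operator $Kf=f\circ\varphi$ acts triangularly on Taylor expansions at $x^*$, with eigenvalues $\mu^\alpha=\mu_1^{\alpha_1}\cdots\mu_n^{\alpha_n}$ [17]. Mauroy and Mezić [16] turned this fact into a variant of extended dynamic mode decomposition (EDMD) [24], called analytic EDMD, in which Taylor coefficients are computed from snapshots by kernel interpolation. A remarkable feature of their method is that the data need not approach the equilibrium.

Their proof assumes that the reproducing kernel Hilbert space (RKHS) is invariant under $K$. What is really used is that it contains the components of $\varphi$ and their products. This is a condition on the complex singularities of an unknown map, and it fails in simple cases. In the cubic example of [16], the time-$1/2$ map of $\dot x=x-x^3$ has branch points at $\pm i/\sqrt{e-1}$, so it is not in the Hardy space of the unit disk. We will see that the method can diverge when the condition fails. Partial measurements are treated only numerically in [16]. They raise a further difficulty, since redundant delay vectors fill a null set on an unknown manifold. Convergence rates and the choice of kernel are also left open there.

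In this paper, we show that real analyticity of the dynamics suffices, provided that the kernel is quasianalytic without being analytic. There are three main results.

First, we characterize the kernels of a natural Chebyshev family for which analytic EDMD converges for all real-analytic maps on a box, all interior equilibria, and all samples that are dense in some open set (Theorem 5.5).

Second, we give error bounds in terms of the fill distance and the size of the data errors (Theorem 4.4). With exact data on grids of $D$ points per axis, every prescribed rate $e^{-o(D)}$ is attained by a single kernel. No linear method converges exponentially in $D$ for all real-analytic maps when the grids stay away from the equilibrium as in Proposition 5.6.

Third, we introduce a version of the method that first learns the germ of the unknown data manifold at the equilibrium (Theorem 4.6). On a compact connected state space, under the embedding condition of Takens and for nondegenerate equilibria, short scalar time series started in one small patch yield every equilibrium with its lattice of eigenvalues (Theorem 4.8). The power of $M$ in the rate depends on the dimension of the state space and not on the number of delays.

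Section 2 introduces the kernels, and Section 3 describes the two methods and related work. Error bounds are proved in Section 4. Section 5 deals with necessary conditions and optimality, and Section 6 concludes.

## 2. Data-driven Taylor projection with Chebyshev kernels

Let $Q=[-1,1]^d$, with interior $Q^\circ$. A function is *real-analytic on $Q$* if it is so on some neighborhood of $Q$, which we never assume to be known. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the kernel, the system, the sampling region, and the order of approximation, but not on the data.

Throughout, $(\omega_j)_{j\ge0}$ is a nonnegative nondecreasing sequence with $\omega_j/\log j\to\infty$. With $T_j$ the Chebyshev polynomials, we set
$$
k(z,z')=\prod_{i=1}^d\ \sum_{j=0}^\infty e^{-2\omega_j}\,T_j(z_i)\,T_j(z_i'). \tag{2.1}
$$
The associated RKHS $\mathcal H$ has the orthonormal basis $e^{-w(\alpha)}T_\alpha$, where $T_\alpha(z)=\prod_iT_{\alpha_i}(z_i)$ and $w(\alpha)=\sum_i\omega_{\alpha_i}$. Let $P_D$ be the truncation to the indices with $\max_i\alpha_i<D$.

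**Lemma 2.1.** *Let $\|f\|_{\mathcal H}\le1$.*

*(a) For every $r$, $\|f\|_{C^r(Q)}\le C_r$. Moreover, $\|f-P_Df\|_{C^1(Q)}\le Ce^{-\omega_D/2}$.*

*(b) For every compact $Q'\subset Q^\circ$, there are $C,t_0>0$ such that $|P_Df(z)|\le Ce^{CDt}$ whenever $z\in\mathbb C^d$ is within distance $t\le t_0$ of $Q'$.*

*(c) If $\omega_j=o(j)$, then $\mathcal H$ contains every function that is real-analytic on $Q$.*

*Proof.* For (a), use the Cauchy–Schwarz inequality, Markov's bound $|T_j^{(r)}|\le j^{2r}$, and the inequality $e^{-2w(\alpha)}\le e^{-\omega_D}e^{-w(\alpha)}$, valid when $\max_i\alpha_i\ge D$. For (b), the identity $T_j(\cos\theta)=\cos j\theta$ gives $|T_j(z_i)|\le e^{Cjt}$. For (c), the function is holomorphic on a product of Bernstein ellipses, so its Chebyshev coefficients are $O(e^{-c|\alpha|})$. ∎

Consider points $z_1,\dots,z_M\in Q$, the vector of functions $\mathbf k=(k(\cdot,z_l))_{l=1}^M$, the Gram matrix $\mathbf G=(k(z_l,z_{l'}))$, and a parameter $\epsilon\ge0$. Repeated points are discarded if $\epsilon=0$. Given values $\mathbf y\in\mathbb R^M$, the kernel estimate is $s=\mathbf k^T(\mathbf G+\epsilon\mathbf I)^{-1}\mathbf y$. For a bounded linear functional $\lambda$ on $\mathcal H$, the *power function* $\sigma$ is given by
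$$
\begin{aligned}
\sigma(\lambda)^2&=\|\lambda\|^2-\lambda(\mathbf k)^T(\mathbf G+\epsilon\mathbf I)^{-1}\lambda(\mathbf k)\\
&=\sup\Big\{\lambda(f)^2:\ \|f\|_{\mathcal H}^2+\epsilon^{-1}\sum_lf(z_l)^2\le1\Big\}.
\end{aligned}\tag{2.2}
$$
The second equality is the Woodbury identity. For $\epsilon=0$, the constraint means that $\|f\|_{\mathcal H}\le1$ and all $f(z_l)=0$. In particular, $\sigma$ is a seminorm with $\sigma(\lambda)\le\|\lambda\|$.

The weights $\mathbf w=(\mathbf G+\epsilon\mathbf I)^{-1}\lambda(\mathbf k)$ satisfy $\|\lambda-\sum_lw_l\,\mathrm{ev}_{z_l}\|^2+\epsilon|\mathbf w|^2=\sigma(\lambda)^2$, where $\mathrm{ev}_z$ is evaluation at $z$. Hence, for $f\in\mathcal H$,
$$
|\lambda(f)-\lambda(s)|\le\sigma(\lambda)\Big(\|f\|_{\mathcal H}^2+\epsilon^{-1}\sum_l|y_l-f(z_l)|^2\Big)^{1/2}. \tag{2.3}
$$
The last sum is omitted when $\epsilon=0$ and the values are exact.

Finally, fix an order $r\ge1$ and a base point $\hat z$. The Taylor coefficients of $s$ at $\hat z$ up to order $r$ form the vector $\mathbf X^T(\mathbf G+\epsilon\mathbf I)^{-1}\mathbf y$, where
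$$
\mathbf X_{l\alpha}=\frac1{\alpha!}\,\partial_z^\alpha k(z,z_l)\big|_{z=\hat z},\qquad|\alpha|\le r. \tag{2.4}
$$

## 3. Analytic EDMD with full and partial measurements

The Koopman operator acts on the space of $r$-jets (Taylor polynomials of order $r$) at an equilibrium $x^*$. We denote this action by $\mathbf K$. It is a block-triangular matrix of size $N=\binom{n+r}{r}$, whose eigenvalues, listed with multiplicity, are the numbers $\mu^\alpha$ with $|\alpha|\le r$.

### 3.1. Full state measurements

Here $d=n$, the map $\varphi:Q\to\mathbb R^n$ is real-analytic, and the data are pairs $(x_l,y_l)$ with $y_l=\varphi(x_l)$. Taking $z_l=x_l$ and $\hat z=x^*$, we set
$$
\hat{\mathbf K}=\mathbf X^T(\mathbf G+\epsilon\mathbf I)^{-1}\mathbf Y,\qquad \mathbf Y_{l\beta}=(y_l-x^*)^\beta,\quad|\beta|\le r. \tag{3.1}
$$
This is the dual-basis form of analytic EDMD given in [16, Section 3.1], and only the kernel is new. We write $\hat\varphi$ for the componentwise kernel estimate of $\varphi$. The first-order diagonal block of $\hat{\mathbf K}$ is the transposed Jacobian matrix of $\hat\varphi$ at $x^*$.

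### 3.2. Partial state measurements

Now the states $x_l$ belong to an unknown $n$-dimensional manifold, and we observe only the vectors $z_l=\Psi(x_l)\in Q$. We assume that two known linear maps $\pi_0,\pi_1:\mathbb R^d\to\mathbb R^m$ extract the present and the next observation:
$$
\pi_0\Psi=\Phi,\qquad \pi_1\Psi=\Phi\circ\varphi. \tag{3.2}
$$
The main example is a window of readings of a scalar sensor $\psi$,
$$
\Psi=(\psi,\ \psi\circ\varphi,\ \dots,\ \psi\circ\varphi^{d-1}), \tag{3.3}
$$
where $\pi_0$ drops the last entry and $\pi_1$ drops the first. The image $z^*=\Psi(x^*)$ of an equilibrium lies in the subspace $\Delta=\ker(\pi_0-\pi_1)$.

The data determine the derivatives at $z^*$ along the image of $\Psi$, and the power function tells us which derivatives these are. For a vector $t=(t_\alpha)_{|\alpha|\le r}$, let $\lambda_t(f)=\sum_\alpha t_\alpha\,\partial^\alpha f(\hat z)/\alpha!$. Then $\sigma(\lambda_t)^2=t^T\boldsymbol\Sigma t$, with
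$$
\boldsymbol\Sigma=\Big(\frac{\partial_z^\alpha\partial_{z'}^\beta k(\hat z,\hat z)}{\alpha!\,\beta!}\Big)_{\alpha,\beta}-\mathbf X^T(\mathbf G+\epsilon\mathbf I)^{-1}\mathbf X. \tag{3.4}
$$
Given a threshold $\tau$, let the columns of $\mathbf W$ be orthonormal eigenvectors of $\boldsymbol\Sigma$ for all eigenvalues that are at most $\tau^2$. For $i=0,1$, let the columns of $\mathbf B_i$ contain the coefficients of the polynomials $\zeta\mapsto(\pi_i\zeta)^\beta$, $|\beta|\le r$, in the monomials $\zeta^\alpha$. Our estimate is
$$
\hat{\mathbf K}=(\mathbf W^T\mathbf B_1)(\mathbf W^T\mathbf B_0)^{\dagger}, \tag{3.5}
$$
where $\dagger$ is the pseudoinverse. This is an EDMD-type formula in which the snapshots are replaced by the learned derivatives at the equilibrium.

### 3.3. Algorithm

**Algorithm 3.1 (partial measurements).**

*Input:* vectors $z_1,\dots,z_M$, maps $\pi_0,\pi_1$, order $r$, and parameters $\epsilon,\tau$.

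1. Form the compact set $A=\{z\in\Delta\cap Q:\ \sigma(\mathrm{ev}_z)\le\tau\}$.
2. While $A\neq\emptyset$, select a minimizer $\hat z$ of $\sigma(\mathrm{ev}_z)$ over $A$, and remove from $A$ the open ball of radius $\sqrt\tau$ around $\hat z$.
3. For each selected $\hat z$, compute (3.4) and (3.5).

*Output:* the points $\hat z$ and the eigenvalues of their matrices $\hat{\mathbf K}$.

If $z^*$ is known, the first two steps are skipped. For windows (3.3), they are searches along a line.

**Related works.**

- **Koopman methods.** The convergence theory of JetEDMD [11] also requires the composed observables to lie in a space of holomorphic functions. An exact finite-data regime, tied to the polynomial degree of the dynamics, is studied in [26]. For a large class of analytic kernels, a bounded Koopman operator forces affine dynamics [9]. Sobolev kernels avoid this restriction [12, 21], but their error bounds need data filling the region of interest.
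- **Quasianalyticity.** The condition $\sum\omega_j/j^2=\infty$ is the classical uniqueness criterion of Ingham, Levinson, and Beurling [1, 10, 13], and quantitative versions on an interval are given in [3]. Recovering a quasianalytic function through a quadratic minimization goes back to Carleman [4]. Proposition 4.2 is an estimate of this type for scattered data on an analytic manifold.
- **Extrapolation.** Stability for a known domain of holomorphy is studied in [6, 22]. The divergence in Example 5.4 is an instance of Runge's phenomenon [23]. Lemma 5.2 is close in spirit to the impossibility theorem of [19].
- **Learning sets.** Power functions and Christoffel functions have been used to estimate the support of a distribution or an algebraic variety containing it [7, 18]. We use this idea outside the support, and for jets.

## 4. Error bounds and convergence

### 4.1. Propagation of smallness

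A set $Z$ is an *$h$-net* of $U$ if every point of $U$ is within distance $h$ of a point of $Z$. On a manifold, distances and $C^r$ norms refer to a fixed Riemannian metric. Let $B_R\subset\mathbb R^n$ be the closed ball of radius $R$ at the origin. We start with a discrete Remez inequality (cf. [25]).

**Lemma 4.1.** *If $p$ is a real polynomial of degree at most $L\ge1$ and $Z$ is a $1/(300L)$-net of $B_1$, then $\sup_{B_2}|p|\le22^L\sup_{Z\cap B_1}|p|$.*

*Proof.* Assume that $S=\sup_{B_{1/2}}|p|>0$. Chebyshev's growth inequality on lines through the origin gives $\sup_{B_2}|p|\le8^LS$. Let $x_0$ maximize the modulus of $G=(1-|x|^2)^Lp$ over $B_1$. Then
$$(3/4)^LS\le|G(x_0)|\le(1-|x_0|^2)^L\,8^LS,$$
so $1-|x_0|\ge3/64$. Since $\deg G\le3L$, Bernstein's inequality gives $|\nabla G|\le150L|G(x_0)|$ within distance $1/50$ of $x_0$. Some $z\in Z\cap B_1$ therefore satisfies $|p(z)|\ge|G(z)|\ge\frac12(3/4)^LS$. We conclude with $2(32/3)^L\le22^L$. ∎

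For $a>0$, define
$$D(a)=\min\{j\in\mathbb N:\ j\ge a,\ \omega_j\ge2a\}.$$
By Lemma 2.1, truncation at degree $D(a)$ approximates the unit ball of $\mathcal H$ with accuracy $Ce^{-a}$. The next proof shows that a bound $e^{-a}$ can be carried over a distance of order $a/D(a)$ at the cost of dividing $a$ by four.

**Proposition 4.2.** *Let $\mathcal M$ be a connected real-analytic manifold and $\Psi:\mathcal M\to Q^\circ$ a real-analytic map. Let $U\subset\mathcal M$ be open and nonempty, let $Y\subset\mathcal M$ be compact, and let $r\ge0$. There are $c,C,T>0$ with the following property. Suppose that $0<b<a$ and*
$$\int_b^a\frac{dt}{D(t)}\ge T. \tag{4.1}$$
*If $\|f\|_{\mathcal H}\le1$ and $|f\circ\Psi|\le e^{-a}$ on a $c/D(a)$-net of $U$, then $\|f\circ\Psi\|_{C^r(Y)}\le Ce^{-b/32}$.*

*Proof.* *Step 1: a local estimate.* Let $\gamma$ be an analytic parametrization of a part of $\mathcal M$, defined near $B_2$, and let $g=f\circ\Psi\circ\gamma$. We claim that the following holds for every small enough $\kappa\le1/2$ and all $a\ge a_*$, where $a_*$ does not depend on $f$.

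> Let $x\in B_1$ and $\rho=\kappa a/D(a)$. If $|g|\le e^{-a}$ on a $\kappa/(60D(a))$-net of $x+B_\rho$, then $|g|\le e^{-a/4}$ on $x+B_{2\rho}$.

Set $F=(P_{D(a)}f)\circ\Psi\circ\gamma$, so that $|g-F|\le Ce^{-a}$ on $B_2$. Note that $\rho\le\kappa$. For small $\kappa$, the function $F$ is holomorphic on the complex ball of center $x$ and radius $200\rho$, and Lemma 2.1(b) bounds it there by $Ce^{C\kappa a}\le Ce^{0.02a}$.

Let $p$ be the Taylor polynomial of $F$ at $x$ of degree $L=\lfloor a/5\rfloor$. Cauchy's estimates on complex lines through $x$ give
$$|g-p|\le Ce^{-a}+Ce^{0.02a}\,100^{-L}\le Ce^{-0.9a}\quad\text{on }x+B_{2\rho}.$$
Since $\kappa/(60D(a))\le\rho/(300L)$, Lemma 4.1 applies after rescaling. As $22^L\le e^{0.62a}$, we obtain $|g|\le Ce^{-0.28a}$ on $x+B_{2\rho}$. This proves the claim.

*Step 2: a chain of charts.* Let $Y'$ be a compact neighborhood of $Y$. There are parametrizations $\gamma_1,\dots,\gamma_q$ as above such that $\gamma_1(B_2)\subset U$, the open sets $V_j=\gamma_j(B_1^\circ)$ cover $Y'$, and $\gamma_j(0)\in V_1\cup\dots\cup V_{j-1}$ for $j\ge2$. Indeed, the set of points reached by finite chains of this kind is open. It is also closed, because a limit point is contained in a small coordinate ball centered at a nearby reached point. Connectedness of $\mathcal M$ and compactness of $Y'$ then give the chain.

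Fix $\kappa$ so small that Step 1 holds for all these charts and that $\gamma_j(B_\kappa)\subset V_1\cup\dots\cup V_{j-1}$ for $j\ge2$.

*Step 3: iteration.* We may assume $b\ge4a_*$, since otherwise the result follows from Lemma 2.1(a). Let $a_i=4^{-i}a$ and $s_i=a_i/D(a_i)\le1$, and let $l$ be the first index with $a_l\le b$. Then $a_l>b/4\ge a_*$. Since $D$ is nondecreasing, the integral of $1/D$ over $[a_i,a_{i-1}]$ is at most $3s_i$. Hence $s_1+\dots+s_l\ge T/3$.

If $c$ is small, the hypothesis and Step 1 give $|f\circ\Psi|\le e^{-a_1}$ on $V_1$. Next, suppose that $|f\circ\Psi|\le e^{-a_i}$ on $\gamma_j(B_R)$, with $\kappa\le R\le1$ and $i\le l$. Applying Step 1 to all balls of radius $\kappa s_i$ contained in $B_R$, we get
$$|f\circ\Psi|\le e^{-a_{i+1}}\quad\text{on }\gamma_j(B_{R+\kappa s_i}).$$
Each new set $V_j$ is thus covered by using consecutive terms $s_i$ whose sum is at most $1/\kappa+1$. With $T=3q(1/\kappa+1)$, the terms $s_1,\dots,s_l$ suffice for all the charts. Therefore $|f\circ\Psi|\le e^{-a_{l+1}}\le e^{-b/16}$ on $Y'$.

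The result follows from Lemma 2.1(a) and the interpolation inequality $\|g\|_{C^r(Y)}^2\le C\|g\|_{C^0(Y')}\|g\|_{C^{2r}(Y')}$. ∎

For the rest of this section, we take
$$\omega_j=j/\ell(j), \tag{4.2}$$
where $\ell:[0,\infty)\to[1,\infty)$ is concave, nondecreasing, unbounded, and $o(\log t)$. An explicit choice is
$$\ell(t)=\log\log(t+16). \tag{4.3}$$

We assume that the true states $x_l$ form an $h$-net of a fixed nonempty open set $U$. The recorded data may differ from the true data by errors whose total Euclidean norm is at most $\delta\in[0,1/2]$, with the recorded points $z_l$ lying in $Q$. All matrices are built from the recorded data, with $\epsilon=\delta^2$. We set
$$\nu=\min\{1/h,\ \log(1/\delta)\},\qquad \mathcal E_C=C\exp\big(-\nu\,e^{-C\ell(\nu)}\big).$$
Since $\ell\ge1$, any fixed multiple or positive power of $\mathcal E_C$ is bounded by some $\mathcal E_{C'}$.

Suppose in particular that the data are exact and the $x_l$ are independent, with a common density bounded below on a coordinate ball $U$. A union bound and the Borel–Cantelli lemma allow $h=C(\log M/M)^{1/n}$ for all large $M$, almost surely. With the choice (4.3), this gives
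$$\mathcal E_C\le\exp\big(-M^{1/n}/(\log M)^{C'}\big)\quad\text{for all large }M. \tag{4.4}$$

**Corollary 4.3.** *In the setting of Proposition 4.2, let $\lambda(f)$ be a derivative of order at most $r$ of $f\circ\Psi$ at a point of $Y$. Then $\sigma(\lambda)\le\mathcal E_C$, uniformly in that point.*

*Proof.* We may assume that $\nu$ is large, because $\sigma(\lambda)\le\|\lambda\|\le C$. A function $f$ that is admissible in (2.2) has norm at most one and is bounded by $\delta$ at the recorded points. By Lemma 2.1(a), $|f(\Psi(x_l))|\le C\delta$.

Take $c\le1$ and $T$ from Proposition 4.2, and set
$$J=\lfloor c\nu\rfloor,\qquad a=\frac{J}{2\ell(\nu)},\qquad b=a\,e^{-3T\ell(\nu)}.$$
For large $\nu$, we have $b\ge1$ and $C\delta\le e^{-a}$. For $1\le t\le a$, the integer $j=\lceil2t\ell(\nu)\rceil$ is at most $J$ and satisfies $\omega_j\ge2t$. Thus $D(t)\le\min\{J,3t\ell(\nu)\}$. This gives both $h\le c/D(a)$ and (4.1), so Proposition 4.2 yields $\sigma(\lambda)\le Ce^{-b/32}$. ∎

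### 4.2. Full state measurements

We say that two lists of $N$ numbers *match within $\eta$* if they can be paired off with all differences at most $\eta$. The eigenvalues of two $N\times N$ matrices $A,B$ match within
$$4(\|A\|+\|B\|)^{1-1/N}\|A-B\|^{1/N}; \tag{4.5}$$
see [2, Theorem VIII.1.5].

**Theorem 4.4.** *Let $\varphi:Q\to\mathbb R^n$ be real-analytic, let $x^*\in Q^\circ$ be an equilibrium, and let $U\subset Q^\circ$ be any nonempty open set. With the kernel (2.1), (4.2), the matrix (3.1) satisfies*
$$\|\hat{\mathbf K}-\mathbf K\|\le\mathcal E_C,$$
*and its eigenvalues match $(\mu^\alpha)_{|\alpha|\le r}$ within $\mathcal E_C$. Moreover, for every compact $Y\subset Q^\circ$, we have $\|\hat\varphi-\varphi\|_{C^r(Y)}\le\mathcal E_C$, with $C$ depending on $Y$.*

*Proof.* By Lemma 2.1(c), the functions $f=(\varphi-x^*)^\beta$ and the components of $\varphi$ belong to $\mathcal H$. For these functions, the residuals in (2.3) have Euclidean norm at most $C\delta$, so the second factor in (2.3) is bounded. Apply Corollary 4.3 with $\mathcal M=Q^\circ$ and $\Psi=\mathrm{id}$, and then (4.5). ∎

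The theorem requires neither invariance of $\mathcal H$ nor hyperbolicity of the equilibrium. Its last assertion also frees the eigenfunctions of a stable equilibrium from the radius of convergence of their Taylor series. We use the classical limit formula for principal eigenfunctions (see [14]).

Suppose that $\max_j|\mu_j|<\varrho<1$, and that $\mu_1\ne0$ is simple and differs from all $\mu^\alpha$ with $|\alpha|\ge2$. Choose $r$ with $\vartheta=\varrho^{r+1}/|\mu_1|<1$. Then $\mu_1$ is a simple eigenvalue of $\mathbf K$, and an eigenvector defines a polynomial $p$ with $p\circ\varphi-\mu_1p=O(|x-x^*|^{r+1})$. Let $(\hat\mu_1,\hat p)$ be the corresponding eigenpair of $\hat{\mathbf K}$, normalized so that $\hat p$ shares a fixed nonzero coefficient with $p$.

**Proposition 4.5.** *Under these assumptions, let $Y$ be a compact set of points whose orbits stay in $Q^\circ$ and tend to $x^*$. The principal eigenfunction $\phi=\lim_j\mu_1^{-j}\,p\circ\varphi^j$ satisfies*
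$$\sup_Y\big|\hat\mu_1^{-j}\,\hat p\circ\hat\varphi^j-\phi\big|\le C\vartheta^j+C^j\mathcal E_C$$
*for all $j\ge1$ such that $C^j\mathcal E_C\le1$.*

*Proof.* On $Y$, we have $|\varphi^j-x^*|\le C\varrho^j$. Consecutive terms of the sequence defining $\phi$ therefore differ by at most $C\vartheta^j$, which accounts for the first term.

The orbits of $Y$ have a compact neighborhood $Y'\subset Q^\circ$. Let $\eta$ be the bound of Theorem 4.4 for $Y'$. Since $\varphi$ is Lipschitz, induction gives $|\hat\varphi^j-\varphi^j|\le C_1^j\eta$ on $Y$, as long as this quantity is small enough to keep the perturbed orbits in $Y'$. A simple eigenpair depends in a locally Lipschitz way on the matrix, so $\hat\mu_1-\mu_1$ and $\hat p-p$ are $O(\eta)$. For large $C$, the hypothesis on $j$ ensures the required smallness, and these errors add up to at most $C^j\mathcal E_C$. ∎

### 4.3. Partial state measurements

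We consider observations satisfying (3.2) and the following hypotheses.

- **(H1)** The sampled states, the open set $U$, and the equilibrium $x^*$ lie in a connected open part $\mathcal M$ of the real-analytic state manifold, and $\Psi:\mathcal M\to Q^\circ$ is real-analytic.
- **(H2)** The differential of $\Phi$ at $x^*$ is injective.
- **(H3)** There are functions $q_1,\dots,q_{d-n}$, real-analytic on $Q$, that vanish on $\Psi(\mathcal M)$ and have independent differentials at $z^*$.

For windows (3.3) with $d\ge n+1$, (H2) is observability of the linearized system. The functions in (H3) are not used by the algorithm, and Lemma 4.7 gives a general criterion for their existence.

**Theorem 4.6.** *Assume (H1)–(H3), and use the kernel (2.1), (4.2). There are $C,\tau_0>0$ such that, if $\hat z\in Q$ and*
$$\eta:=\mathcal E_C+C|\hat z-z^*|\le\tau\le\tau_0,$$
*then the matrix (3.5) has size $N=\binom{n+r}{r}$, and its eigenvalues match $(\mu^\alpha)_{|\alpha|\le r}$ within $C'\eta^{1/N}$, for some constant $C'$.*

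*Proof.* Let $\mathbf R$ send the $r$-jet of $f$ at $z^*$ to the $r$-jet of $f\circ\Psi$ at $x^*$. By (H2), $\Psi$ is an immersion at $x^*$, so $\mathbf R$ is onto. Hence
$$\mathcal T=\operatorname{range}\mathbf R^T=(\ker\mathbf R)^\perp$$
has dimension $N$. We first show that
$$
\sigma(\lambda_t)\le\eta|t|\quad(t\in\mathcal T),\qquad\quad
\sigma(\lambda_t)\ge c\operatorname{dist}(t,\mathcal T)-\eta|t|\quad(\text{all }t). \tag{4.6}
$$
By Lemma 2.1(a), moving the base point from $z^*$ to $\hat z$ changes $\lambda_t$ by at most $C|\hat z-z^*||t|$ in norm. We may therefore take $\hat z=z^*$ in proving (4.6).

For $t\in\mathcal T$, the number $\lambda_t(f)$ is a combination of derivatives of $f\circ\Psi$ at $x^*$. The first bound thus follows from Corollary 4.3.

For the second bound, complete $q_1,\dots,q_{d-n}$ to local coordinates at $z^*$. Their common zero set is an $n$-dimensional manifold near $z^*$, which coincides there with the image under $\Psi$ of a neighborhood of $x^*$. Hence $\ker\mathbf R$ is spanned by the jets of the functions $(z-z^*)^\alpha q_i(z)$, $|\alpha|<r$. These finitely many functions belong to $\mathcal H$ by Lemma 2.1(c). They vanish at the true data, so their values at the recorded points have Euclidean norm at most $C\delta$. Fixed positive multiples of them are therefore admissible in (2.2). This gives $\sigma(\lambda_t)\ge c\operatorname{dist}(t,\mathcal T)$ and proves (4.6).

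Choose $\tau_0<c/2$. By (4.6) and the min-max principle, $\boldsymbol\Sigma$ has $N$ eigenvalues that are at most $\eta^2$, and all the others exceed $\tau^2$. Thus $\mathbf W$ has $N$ columns. Every unit vector $t$ in their span satisfies $\sigma(\lambda_t)\le\eta$, and so $\operatorname{dist}(t,\mathcal T)\le2\eta/c$. It follows that there is a matrix $\mathbf W_0$, whose columns form an orthonormal basis of $\mathcal T$, with $\|\mathbf W-\mathbf W_0\|=O(\eta)$.

The matrices $\mathbf W_0^T$ and $\mathbf R$ are onto and have the same kernel, so $\mathbf W_0^T=\mathbf S\mathbf R$ with $\mathbf S$ invertible. The columns of $\mathbf R\mathbf B_0$ are the jets of the functions $(\Phi-\Phi(x^*))^\beta$, which span all jets by (H2). By (3.2), we have $\mathbf R\mathbf B_1=\mathbf K\mathbf R\mathbf B_0$. Consequently, $\mathbf W_0^T\mathbf B_0$ has full row rank and
$$(\mathbf W_0^T\mathbf B_1)(\mathbf W_0^T\mathbf B_0)^\dagger=\mathbf S\mathbf K\mathbf S^{-1}.$$
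The singular values of $\mathbf W_0^T\mathbf B_0$ do not depend on the orthonormal basis chosen for $\mathcal T$, so this matrix is bounded independently of the data. The pseudoinverse is locally Lipschitz on matrices of full row rank. After decreasing $\tau_0$, we obtain $\|\hat{\mathbf K}-\mathbf S\mathbf K\mathbf S^{-1}\|=O(\eta)$, and (4.5) completes the proof. ∎

**Lemma 4.7.** *Let $\Psi:\mathcal M'\to O$ be a proper real-analytic immersion into an open set $O\supset Q$, and let $S=\Psi(\mathcal M')$. There are finitely many functions, real-analytic on $Q$, that generate at each point of $Q$ the ideal of analytic germs vanishing on $S$. In particular, (H3) holds if $\mathcal M$ is open in $\mathcal M'$ and $x^*$ is the only preimage of $z^*$ in $\mathcal M'$.*

*Proof.* The fibers of $\Psi$ are compact and discrete, hence finite. By properness, $S$ is locally a finite union of closed analytic submanifolds. Its ideal sheaf is locally a finite intersection of coherent ideal sheaves, and is therefore coherent.

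Cartan's Theorem A [5] states that every stalk of a coherent real-analytic sheaf on $\mathbb R^d$ is generated by global sections. We apply it on an open box between $Q$ and $O$, which is analytically diffeomorphic to $\mathbb R^d$. Sections generating one stalk also generate the nearby stalks, so finitely many suffice on $Q$. If $z^*$ has a single preimage, then $S$ is an $n$-dimensional submanifold near $z^*$, and $d-n$ of the generators have independent differentials there. ∎

We can now remove all prior knowledge of the equilibria.

**Theorem 4.8.** *Let $\mathcal M$ be a compact connected real-analytic manifold of dimension $n$ without boundary, and let $\varphi:\mathcal M\to\mathcal M$ and $\psi:\mathcal M\to(-1,1)$ be real-analytic. Assume that $\Phi=(\psi,\dots,\psi\circ\varphi^{d-2})$ is an embedding and that $1$ is not a Jacobian eigenvalue at any equilibrium. Let $x_1,x_2,\dots$ be independent, with a common density bounded below on some nonempty open set.*

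*Run Algorithm 3.1 on the first $M$ exact windows (3.3), with the kernel (2.1), (4.2), (4.3), $\epsilon=0$, and $\tau=1/M$. Then, almost surely and for all large $M$, it selects exactly one point $\hat z$ for each equilibrium $x^*$, and no other point. Moreover, $|\hat z-\Psi(x^*)|$ is at most*
$$\exp\big(-M^{1/n}/(\log M)^C\big),$$
*and the eigenvalues computed at $\hat z$ match the list $(\mu^\alpha)_{|\alpha|\le r}$ of $x^*$ within the same bound.*

*Proof.* The set $S=\Psi(\mathcal M)$ is a compact submanifold of $Q^\circ$. The generators $q_i$ from Lemma 4.7 satisfy $\max_i|q_i(z)|\ge c\operatorname{dist}(z,S)$ on $Q$. Using them in (2.2), and applying Corollary 4.3 with $Y=\mathcal M$, we find
$$\sigma(\mathrm{ev}_z)\ge c\operatorname{dist}(z,S)\ \ \text{on }Q,\qquad \sigma(\mathrm{ev}_z)\le\mathcal E_C\ \ \text{on }S.$$

Since $\Phi$ is injective, $\Psi(x)\in\Delta$ if and only if $\varphi(x)=x$. The equilibria are isolated, so $S\cap\Delta$ is finite. If $\mathbf J$ is the Jacobian matrix at $x^*$ and $d\Psi(x^*)v\in\Delta$, then $d\Phi(x^*)(\mathbf J-\mathbf I)v=0$, which forces $v=0$. The tangent spaces of $S$ at these points thus meet $\Delta$ only at the origin. By compactness,
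$$\sigma(\mathrm{ev}_z)\ge c\min\{1,\operatorname{dist}(z,S\cap\Delta)\}\qquad(z\in\Delta\cap Q). \tag{4.7}$$

By (4.4), we have $\mathcal E_C=o(\tau)$ for every $C$. For large $M$, the set $A$ therefore contains $S\cap\Delta$ and lies within distance $C\tau$ of it. Each pass through step 2 removes the whole part of $A$ near one point $z^*\in S\cap\Delta$, and nothing else. The point selected in that pass satisfies $\sigma(\mathrm{ev}_{\hat z})\le\sigma(\mathrm{ev}_{z^*})\le\mathcal E_C$, so $|\hat z-z^*|=O(\mathcal E_C)$ by (4.7). Hypotheses (H1)–(H3) hold, and the result follows from Theorem 4.6 and (4.4). ∎

**Remark 4.9 (Genericity).** Let $d\ge2n+2$. By Takens' theorem [20], $\Phi$ is an embedding for a $C^2$-open and dense set of pairs $(\varphi,\psi)$ with $\varphi$ a diffeomorphism. The condition on the equilibria is also open and dense, and analytic pairs are $C^2$-dense [8]. The hypotheses on $(\varphi,\psi)$ in Theorem 4.8 thus hold on a $C^2$-open and dense set of analytic pairs. ⋄

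## 5. Choice of kernel

We return to full state measurements, with exact data and $\epsilon=0$. The sequence $\omega_j$ is again arbitrary, subject to the standing assumptions of Section 2.

**Definition 5.1.** A kernel on $Q=[-1,1]^n$ is *universal for analytic EDMD* if the eigenvalues of the first-order block of (3.1) converge to $\mu_1,\dots,\mu_n$ for every real-analytic $\varphi:Q\to\mathbb R^n$, every equilibrium in $Q^\circ$, and every sequence of distinct sample points whose closure has nonempty interior.

The obstruction to universality is that a linear rule cannot be too accurate on polynomials.

**Lemma 5.2.** *Let $I\subset(0,1)$ be a compact interval. For infinitely many $M$, let*
$$E_Mf=f'(0)-\sum_{l=1}^Mw_lf(x_l),$$
*where the real weights $w_l$ and the nodes $x_l\in I$ may depend on $M$. Suppose that, for some $c,B>0$,*
$$|E_M(x^j)|\le e^{-cM}B^j\qquad(1\le j\le cM). \tag{5.1}$$
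*Then $\sup_M|E_Mf|=\infty$ for some $f$ that is real-analytic on $[-1,1]$ and vanishes at $0$.*

*Proof.* Suppose not. The uniform boundedness principle, applied to the bounded holomorphic functions on $\{|z|<2\}$ that vanish at $0$, gives $|E_M(x^j)|\le C2^j$. For $j>cM$, this is at most $Ce^{-cM}(2e)^j$. After increasing $B$, we may assume that $B\ge1$ and that (5.1) holds for all $j\ge1$.

Consider the rational function
$$R_M(z)=E_M\Big(\frac{x}{z-x}\Big)=\frac1z-\sum_l\frac{w_lx_l}{z-x_l}.$$
For $|z|\ge2B$, we have $R_M(z)=\sum_{j\ge1}E_M(x^j)z^{-j}$, so $|R_M(z)|\le e^{-cM}$. By the maximum principle, the polynomial $zR_M(z)\prod_l(z-x_l)$ is bounded by $C^M$ on $\{|z|\le3B\}$. Hence the subharmonic functions
$$u_M(z)=M^{-1}\log|zR_M(z)|$$
are locally uniformly bounded above on the connected open set $\Omega=\{|z|<3B\}\setminus I$. They satisfy $u_M(0)=0$.

By the compactness theorem for subharmonic functions [15, Theorem 4.1.9], there are a subsequence and a subharmonic function $u$ on $\Omega$ such that $\limsup u_M\le u$ everywhere, with equality almost everywhere. By assumption, $R_M(z)$ is bounded in $M$ for each nonreal $z$. Thus $u\le0$ almost everywhere, and hence everywhere. Since $u(0)\ge0$, the maximum principle gives $u\equiv0$. This contradicts the bound $u\le-c$ on $\{2B<|z|<3B\}$. ∎

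To turn such a function into a dynamical system, we use the maps
$$\varphi_t(x)=x/2+t\,f(x)\,e_1, \tag{5.2}$$
where $f$ is real-analytic on $Q$, $f(0)=0$, and $e_1$ is the first coordinate vector. For small $t$, they are contractions of $Q$ that fix the origin. The error in the trace of the estimated Jacobian matrix is affine in $t$, and its slope is the error in the estimate of $\partial_1f(0)$. If the latter is unbounded, or does not tend to zero, then the same holds for the eigenvalue error of $\varphi_0$ or of $\varphi_t$.

**Proposition 5.3.** *Let $n=1$, and let $k$ be the Szegő kernel $1/(1-\gamma^2xy)$ with $0<\gamma\le1$, the exponential kernel $e^{\gamma^2xy}$, or the Gaussian kernel $e^{-\gamma^2(x-y)^2/2}$, with $\gamma>0$. For every sequence of distinct points in a compact interval $I\subset(0,1)$, there is a real-analytic contraction of $[-1,1]$ fixing $0$ whose estimated eigenvalue is unbounded as $M\to\infty$.*

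*Proof.* Let $E_Mf$ be the error in the derivative at $0$ of the kernel interpolant of $f$, and let $\sigma_M$ be the power function of $f\mapsto f'(0)$. Then $|E_Mf|\le\sigma_M\|f\|_{\mathcal H}$.

For the Szegő kernel, factoring out the Blaschke product of the nodes gives $\sigma_M\le(M+1)(\max I)^{M-1}$. Also, $\|x^j\|_{\mathcal H}=\gamma^{-j}$.

For the exponential kernel, a function of norm one satisfies $|f(z)|\le e^{\gamma^2|z|^2/2}$. If it vanishes at the nodes, the maximum principle for $f/\prod_l(z-x_l)$ on $\{|z|\le\sqrt M\}$ and Cauchy's estimate give $\sigma_M\le C^MM^{-M/2}$. Also, $\|x^j\|_{\mathcal H}=\gamma^{-j}\sqrt{j!}\le\gamma^{-j}M^{M/4}$ for $j\le M/2$.

In both cases, (5.1) holds for large $M$, and we conclude with Lemma 5.2 and (5.2). Finally, the Gaussian kernel equals $g(x)g(y)e^{\gamma^2xy}$, with $g(x)=e^{-\gamma^2x^2/2}$. Since $g(0)=1$ and $g'(0)=0$, its error on $gf$ equals the error of the exponential kernel on $f$. ∎

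**Example 5.4.** Take the Szegő kernel with $\gamma=1$, nodes in $[0.4,0.6]$, and $z=0.5+0.1i$. Let $b$ be the Blaschke product of the nodes. The interpolation error for $1/(z-x)$ is $b(x)/(b(z)(z-x))$. Here $|b(0)/b(z)|\ge1.9^M$ and $|b'(0)/b(0)|\ge M$. Thus, for $f$ equal to the real or the imaginary part of $x/(z-x)$, the estimated eigenvalue of the rational contraction (5.2), with small $t\ne0$, grows exponentially along a subsequence. ⋄

**Theorem 5.5.** *Let $\omega_j\ge0$ be nondecreasing, with $\omega_j/\log j\to\infty$. The kernel (2.1) is universal for analytic EDMD if and only if*
$$\lim_{j\to\infty}\frac{\omega_j}{j}=0\qquad\text{and}\qquad\sum_{j\ge1}\frac{\omega_j}{j^2}=\infty. \tag{5.3}$$
*In that case, $\hat{\mathbf K}\to\mathbf K$ for every order $r$. Otherwise, convergence fails for some real-analytic contraction of $Q$ and some sequence of points dense in a cube.*

*Proof.* *Sufficiency.* Let $\omega_j'=\min\{\omega_j/2,j\}$, which equals $\omega_j/2$ for large $j$. Then $D(t)\le j$ exactly when $t\le\omega_j'$. Writing $1/D=\sum_{j\ge D}1/(j(j+1))$, we get
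$$\int_0^\infty\frac{dt}{D(t)}=\sum_{j\ge1}\frac{\omega_j'}{j(j+1)}=\infty.$$
So for every $b$ there is an $a$ satisfying (4.1). For large $M$, the samples form a $c/D(a)$-net of a fixed ball in the interior of their closure. By Proposition 4.2, the power function of each Taylor coefficient at $x^*$ is then at most $Ce^{-b/32}$. It therefore tends to zero. Lemma 2.1(c) and (2.3) give $\hat{\mathbf K}\to\mathbf K$.

*Necessity of the second condition.* Suppose that the series converges. We use a classical construction [10], [13, Chapter IV.D]: if $W\ge0$ is nondecreasing and $\int_1^\infty W(t)t^{-2}dt<\infty$, then every interval supports a nonzero real function whose Fourier transform is $O(e^{-W(|\xi|)})$.

Take $W(t)=2\omega_{\lceil t\rceil}$. After translating such a function and taking its odd part, we obtain an odd function $g$ with the same decay, supported in $[-1/4,1/4]$, with $g'(0)\ne0$. Then $f(x)=g(\arccos x_1-\pi/2)$ belongs to $\mathcal H$. It vanishes at $0$ and on $[1/2,1]^n$, while $\partial_1f(0)\ne0$.

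Choose samples dense in $[1/2,1]^n$. The interpolation operators converge strongly on $\mathcal H$ to an orthogonal projection $\Pi$, and $\Pi f=0$. The bounded functional $u\mapsto\partial_1(u-\Pi u)(0)$ is thus nonzero on $\{u\in\mathcal H:u(0)=0\}$. Polynomials are dense in this subspace, so the functional is nonzero on a polynomial vanishing at $0$. We use that polynomial in (5.2).

*Necessity of the first condition.* Suppose that $\limsup\omega_j/j>0$, and first let $n=1$. Take $M=2^i+1$ equally spaced nodes in $[s,2s]$, with $s\le1/4$. These grids are nested and their union is dense in $[s,2s]$. Lagrange's formula bounds a polynomial $p$ of degree less than $M$ on the disk $\{|z|\le s\}$ by $(6e)^{M-1}\max_l|p(x_l)|$. Hence
$$|p(0)|+s|p'(0)|\le e^{4M}\max_l|p(x_l)|.$$

Let $\|f\|_{\mathcal H}\le1$, with $f$ vanishing at the nodes, and apply this bound to the Taylor polynomial $p$ of $P_Df$ at $0$ of degree $M-1$. On the unit disk, $|T_j|\le(1+\sqrt2)^j$, so $|P_Df|\le Ce^D$. The Taylor remainder at the nodes is therefore at most $Ce^D(2s)^M$, and it is zero if $M\ge D$. By Lemma 2.1(a), the supremum $\eta_M$ of $|f(0)|+|f'(0)|$ over such $f$ satisfies
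$$\eta_M\le C_s\,e^{4M}\big(e^{-\omega_D/2}+\mathbf 1_{M<D}\,e^D(2s)^M\big)\qquad\text{for every }D. \tag{5.4}$$
The Chebyshev coefficients of $x^j$ are nonnegative and sum to one, so $\|x^j\|_{\mathcal H}\le e^{\omega_j}$. Hence the interpolation error satisfies $|E_M(x^j)|\le\eta_Me^{\omega_j}$. We distinguish two cases.

- Suppose that $\omega_j/j$ is bounded. There are $\beta>0$ and infinitely many $D$ with $\omega_D\ge\beta D$. For these, choose $M\in[\beta D/40,\beta D/10]$. Fix $s$ with $2s\le e^{-5-40/\beta}$. Then (5.4) gives $\eta_M\le Ce^{-M}$, and (5.1) follows.
- Suppose that $\omega_j/j$ is unbounded. Choose indices $D$ at which $\omega_D/D$ exceeds all earlier values, and $M\in[D,2D]$. For $1\le j\le M/8$, we have $\omega_j\le\omega_D/4$. Thus $|E_M(x^j)|\le Ce^{8D-\omega_D/4}\le e^{-M}$ for large $D$, and (5.1) holds again.

In both cases, $\eta_M\to0$ along the chosen sequence, and Lemma 5.2 provides a function $f$ for which $E_Mf$ is unbounded along it.

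For $n\ge2$, use the tensor products of these grids, enumerated level by level. If $\Pi_M$ denotes one-dimensional interpolation, the interpolant of $f(x_1)$ is $(\Pi_Mf)(x_1)\prod_{i\ge2}(\Pi_M1)(x_i)$. Since $(\Pi_M1)(0)\to1$ along the chosen sequence, its first partial derivative at $0$ is unbounded. We conclude with (5.2). ∎

We finally turn to the optimality of the rate. For exact data on an equally spaced grid with $D=M^{1/n}$ points per axis, Theorem 4.4 gives the error bound $C\exp(-De^{-C\ell(D)})$. Given any sequence $L_D\to\infty$, we can choose $\ell$ with $\ell(D)=o(\log L_D)$. The resulting kernel has error $O(e^{-D/L_D})$ for every real-analytic map. The factor $L_D$ cannot be dropped.

**Proposition 5.6.** *Let $I\subset(0,1)$ be a compact interval, and consider tensor grids in $I^n$ with $D$ points per axis. For any sequence of rules that estimate $\partial_1\varphi_1(0)$ linearly from the values of the first component $\varphi_1$ on these grids, there is a real-analytic contraction of $Q$ fixing $0$ for which the error is not $O(e^{-cD})$ for any $c>0$.*

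*Proof.* Suppose not. On functions of $x_1$ alone, the error is a functional $E_D$ as in Lemma 5.2, with $D$ nodes. By linearity and (5.2), $E_Df$ decays exponentially for each real-analytic $f$ with $f(0)=0$.

The Banach space of bounded holomorphic functions on $\{|z|<2\}$ that vanish at $0$ is then the union, over $m\in\mathbb N$, of the closed sets $\{f:|E_Df|\le me^{-D/m}\text{ for all }D\}$. By Baire's theorem, one of them has an interior point, so $\|E_D\|\le Ce^{-cD}$ on this space. This implies (5.1), and Lemma 5.2 gives a contradiction. ∎

**Remark 5.7 (Nonlinear methods).** The power $M^{1/n}$ cannot be improved on these grids by any method, in the worst case. If $t_1,\dots,t_D$ are the first coordinates of the grid, the maps $x/2$ and $x/2+8^{-D}x_1\prod_l(x_1-t_l)\,e_1$ produce the same data. They are uniformly bounded on the polydisk of radius $2$, and their Jacobian eigenvalues differ by at least $(\min I/8)^D$. ⋄

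## 6. Conclusion

Analytic EDMD needs a function space that is large enough to contain the dynamics and small enough for local data to determine its elements. Conditions (5.3) describe exactly when a Chebyshev kernel meets both needs for all real-analytic maps. Such a space also contains the equations of a compact analytic data manifold. This is what allows equilibria and their Koopman eigenvalues to be recovered from short scalar time series that never come close to them.

The results are asymptotic. The constants may be very large when the patch is small or remote, or when complex singularities are close to the real domain, and we have not studied floating-point implementations. Two further questions remain open: whether windows of $n+1$ readings suffice for generic systems, and how the construction extends to limit cycles.
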